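# Removing Siren Minima from Tractable Program Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clift, Murfet and Wallbridge proposed that smooth program synthesis gets stuck at *siren minima*, phases of the Bayesian posterior that are not solutions, and suggested that a change of programming language might remove them. We construct a single probabilistic universal machine, with code length and time cutoff scaled to the problem, which removes them on every sample that some algorithm can fit within the time budget. On such a sample every local minimum of the empirical loss is an exact solution, and Metropolis sampling finds a consistent program from any starting point in polynomially many steps in expectation. Next, for any efficient learning algorithm and sample size, we construct a language whose empirical loss has just one critical point, where the model predicts as the algorithm does. Its posterior has a polynomial Poincaré constant at every temperature. Finally, assuming one-way functions, we exhibit an efficiently learnable class on which no Bayesian model both compresses the data and can be sampled efficiently. Throughout, a noisy code is resampled each time it is read.

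## 1. Introduction

Smooth program synthesis replaces the symbols of a code by probability distributions. The search for a program becomes a problem of statistical inference, to which gradient descent and Markov chain Monte Carlo (MCMC) can be applied. In practice these methods often stall, even on problems that discrete solvers find easy (Gaunt et al., 2016).

Clift et al. (2021) offered a thermodynamic explanation. They view a program as a phase of the posterior, whose free energy is governed by its loss and its real log canonical threshold (RLCT). A wrong phase with a small RLCT can attract the synthesis process and hold it. They call this a siren minimum, ask in their Appendix A whether sirens can be avoided, and suggest building subroutines into the universal Turing machine (UTM) to reshape the landscape. Later work has studied the geometry near a given machine in detail (Murfet & Troiani, 2025; Snikkers et al., 2026). To our knowledge the global question has remained open.

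Some synthesis problems are computationally hard, and no efficient language can make them easy. The issue is whether there is a further, geometric obstacle. A language is fixed before the data arrive and sees one input at a time, and a sampler responds only to the average of the resulting log likelihoods. It is conceivable that some easy problems have traps in every landscape of this form.

The closest earlier results concern particular trajectories. Abbe & Sandon (2020) and Abbe et al. (2021) showed that sufficiently precise gradient descent can simulate any efficient learner, if the designer chooses both the model and its initialisation. We borrow their idea of a model that recovers examples from averaged statistics and passes them to an embedded algorithm. Feldman (2008) simulates learners by random local search, but only correlational statistical query learners, which cannot learn parities. Overparametrisation is known to remove bad valleys from the training loss (Nguyen et al., 2019; Venturi et al., 2019; Liu et al., 2022), but this does not make the minimisers generalise as a prescribed algorithm would.

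In this article we (a) show that there is no further obstacle to finding a program, (b) show that a learner can be represented by a posterior with only one phase, and (c) explain why a small free energy and efficient sampling cannot in general be combined.

### 1.1. Contributions

- We construct a probabilistic UTM whose classical solutions run exactly the consistent programs of a given length $\ell$, and whose RLCT is $\ell+1$. If some algorithm fits the sample within the time budget, there are no spurious local minima, no traps for the Metropolis chain, and no metastable regions away from the solutions (Theorem 3.1). This holds for the ordinary posterior with uniform prior.
- We deduce that MCMC in this one language, supplied with a random seed, solves in polynomial time exactly the synthesis problems that randomised algorithms solve in polynomial time (Corollary 3.2).
- For any efficient learner we construct a language whose empirical loss satisfies a global Polyak–Łojasiewicz inequality on every sample of the given size. Its minimiser reproduces the confident predictions of the learner off the sample, and its Poincaré constant is polynomial uniformly in the temperature (Theorem 4.1).
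- Assuming one-way functions, we give an efficiently learnable class on which every efficiently samplable Bayesian posterior has free energy at least $(\log 2-o(1))n$, the value obtained by tossing a coin (Theorem 5.1).

## 2. Preliminaries

Inputs lie in $\{0,1\}^k$ and labels in $\{\pm1\}$. All synthesis problems $q(x,y)$ are deterministic, so $y$ is a function of $x$. Logarithms are natural.

**Languages.** A *language* is a Turing machine with fair coins and a description tape of $d$ binary squares, which halts within a fixed number of steps in one of the states $+1$, $-1$, $\mathrm{fail}$. Put $W^{code}=\{0,1\}^d\subseteq W=[0,1]^d$. When $w\in W$ is executed, each read of square $j$ returns an independent bit with mean $w_j$. The model $p(y|x,w)$ is the probability of halting in state $y$.

This is the sampling description of the smooth relaxation in Clift et al. (2021, §3), with coins added. It can differ from the naive Bayesian propagation in their appendix, about which we make no claim.

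**Loss and free energy.** A *sample* $D_n$ is a multiset of $n$ examples $(x_i,y_i)$ in which equal inputs have equal labels. With uniform prior $\varphi$ and inverse temperature $\beta$, set
$$K_n(w)=-\frac1n\sum_i\log p(y_i|x_i,w),\qquad F_n=-\log\int e^{-\beta nK_n}\varphi\,dw .$$
The posterior $\pi_\beta$ has density $e^{F_n-\beta nK_n}\varphi$. The loss $K$ of a problem $q$ is defined by averaging over $q$ instead, so $K_n$ is the loss of the empirical distribution. The RLCT $\lambda$ is the supremum of the $z$ with $\int K^{-z}\varphi\,dw<\infty$ (Watanabe, 2009).

**Sampling.** The *Metropolis chain* picks a coordinate uniformly and proposes a uniform new value for it. It accepts with probability $\min(1,e^{-\beta n\delta})$, where $\delta$ is the change in $K_n$. It always accepts when the current loss is infinite. We also consider the reflected Langevin diffusion for $\pi_\beta$, whose Dirichlet form is $\int|\nabla f|^2d\pi_\beta$.

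**Programs.** Fix an ordinary efficient UTM that allows programs to be padded. Given $\ell$ and $t$, a *program* is a string $c\in\{0,1\}^\ell$. We put $c(x)=+1$ if it accepts $x$ within $t$ steps and $c(x)=-1$ otherwise. It is *consistent* if $c(x_i)=y_i$ for all $i$.

A sample is *$T$-tractable* if some deterministic algorithm with a description of at most $\log_2T$ bits, given the sorted sample and $(\ell,t)$, outputs a consistent program within $T$ steps of this UTM. For a fixed algorithm, the restriction on the description only requires $T$ to exceed a constant.

**Two tools.** The first controls derivatives of a model, however complicated its computation.

**Lemma 2.1.** *Let $G(w)$ be the probability of an event determined by a procedure that reads each square at most $r$ times. Then $G$ is a polynomial, and $|\partial_iG|\le r$ and $|\partial_i\partial_jG|\le2r^2$ on $W$.*

*Proof.* Draw $r$ bits for each square in advance. Then $G$ is a diagonal restriction of a multilinear function with values in $[0,1]$. The first and second partial derivatives of that function are bounded by $1$ and $2$. ∎

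The second is a version of the power sum sketch used in streaming algorithms (Eppstein & Goodrich, 2011). From now on
$$m=n^2(k+1),\qquad r=\lceil 8n^2\log(16m)\rceil .$$

**Lemma 2.2.** *There are a map $\psi:\{0,1\}^k\times\{\pm1\}\to\{0,1\}^m$ and a procedure $\mathrm{Dec}$, both running in time $\mathrm{poly}(n,k)$, with the following property. The procedure reads each of $m$ squares $u$ exactly $r$ times. If*
$$\|u-\bar u\|_\infty\le\frac1{4n},\qquad\text{where}\quad\bar u=\frac1n\sum_i\psi(x_i,y_i),$$
*then it returns $D_n$ with probability at least $7/8$.*

*Proof.* Encode $(x,y)$ as an integer $0\le z<2^{k+1}$. Let $\psi$ list the binary digits of $z,z^2,\dots,z^n$, using $n(k+1)$ digits for each.

The procedure rounds the average of the reads of each square to a multiple of $1/n$. By Hoeffding's inequality it obtains $\bar u$ except with probability $2me^{-r/8n^2}\le1/8$. The counts $n\bar u$ determine $\sum_iz_i^j$ for $j\le n$. Newton's identities then give $\prod_i(Z-z_i)$, whose integer roots can be found in polynomial time. If these steps do not produce a sample, the procedure returns a fixed default. ∎

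We call $\bar u$ the *sketch* of the sample. Put $a(u;x,y)=\|u-\psi(x,y)\|^2$. Its $j$th summand is the probability that two reads of $u_j$ both differ from $\psi_j(x,y)$, and
$$\frac1n\sum_ia(u;x_i,y_i)=\|u-\bar u\|^2+\text{const}.\tag{1}$$

## 3. A Universal Language without Sirens

The machine $\mathcal U$ is given the size parameters $(k,n,\ell,t,T)$, but no information about the sample. Its description tape holds a *switch* $s\in[0,1]$, a *program field* $h\in[0,1]^\ell$ and a *sketch field* $u\in[0,1]^m$. Thus $d=1+\ell+m$.

It has a subroutine $\mathsf A$ based on universal search (Levin, 1973). Given a sample, $\mathsf A$ runs every algorithm of at most $\log_2T$ bits for $T$ steps. It returns the first consistent program produced, or a default if there is none. So $\mathsf A$ is deterministic and succeeds on every $T$-tractable sample.

Write $c\sim h$ for the program obtained by reading each square of $h$ once, and define
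$$\begin{aligned}
e(h;x,y)&=\Pr_{c\sim h}[c(x)\ne y],\\
b(h,u)&=\sum_{j=1}^{\ell}\Pr_{c\sim h}\big[c_j\ne\mathsf A(\mathrm{Dec}(u))_j\big],\\
\omega(s,h)&=s(1-s)+\sum_{j=1}^\ell h_j(1-h_j).
\end{aligned}$$
The probability in $b$ includes the reads made by $\mathrm{Dec}$. Choose successively the largest powers of $1/2$ satisfying
$$\gamma_0\le\frac1{32n},\quad\gamma_1\le\frac{\gamma_0}m,\quad\gamma_2\le\frac{\gamma_1}{8n\ell r},\quad\kappa\le\frac{\gamma_2}{16},\quad\tau\le\frac\kappa{100\ell}.\tag{2}$$
Let $\Lambda$ be the least power of two with $\Lambda\ge256d/(\kappa\tau^3)$. It is bounded by a polynomial in $k,n,\ell$ and does not depend on $t$ or $T$. Set
$$C(w;x,y)=\tfrac12se+(1-s)(\gamma_0+\gamma_1a+\gamma_2b)+\kappa\omega .\tag{3}$$

Expanding the sums in $a,b,\omega$ writes $C$ as a combination of probabilities of events determined by fresh reads. The coefficients are dyadic and total at most $\frac12+4\gamma_0<1$. The machine can therefore run a *test* that fails with probability $C$: it selects an event with probability equal to its coefficient, and fails if that event occurs.

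On input $x$ the machine does the following.

1. It reads $s$. If the result is $1$, it draws $c\sim h$ and proposes $y=c(x)$. Otherwise it proposes a uniformly random $y$.
2. In each of $\Lambda/\tau$ independent rounds it runs the test with probability $\tau$. It outputs $y$ if no test fails, and otherwise halts in $\mathrm{fail}$.

Its running time is $\mathrm{poly}(k,n,\ell,t,T)$, and
$$p(y|x,w)=P\cdot(1-\tau C)^{\Lambda/\tau},\qquad P=s(1-e)+\tfrac12(1-s).\tag{4}$$
Every code $(1,c,u)$ outputs $c(x)$ with probability one, so $\mathcal U$ is universal.

Let $\mathcal R$ be the set of $w$ for which rounding $(s,h)$ to the nearest vertex gives $(1,c)$ with $c$ consistent. Let
$$\mathcal S=\{w\in\mathcal R:\ nK_n(w)\le8(\ell+1)\log(4dn\Lambda)\}.$$

**Theorem 3.1.** *The language $\mathcal U$ has the following properties.*

*(a) For every problem $q$, the zeros of $K$ are the points $(1,c,u)$ where $c$ is a program correct on the support of $q$ and $u$ is arbitrary. If there is such a program, then $\lambda=\ell+1$.*

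*Moreover, for every $T$-tractable sample $D_n$ and every $\beta\ge1$:*

*(b) Every local minimum of $K_n$ on $W$ is a zero of $K_n$.*

*(c) From every starting point, the Metropolis chain reaches $\mathcal R$ in at most $3\Lambda$ steps in expectation.*

*(d) Every Lipschitz function $f$ vanishing on $\mathcal S$ satisfies $\int f^2d\pi_\beta\le4\int|\nabla f|^2d\pi_\beta$.*

*(e) The free energy satisfies $F_n\le(\ell+1)\big(2+\log(\beta n\Lambda)\big)$.*

See Appendix A for the proof.

Parts (b)–(d) exclude sirens in three precise senses. In particular, (d) says that the Langevin generator, killed on $\mathcal S$, has lowest eigenvalue at least $1/4$. A metastable phase away from $\mathcal S$ would make this eigenvalue small.

The mechanism is visible in (3). A wrong program costs more to run than to switch off, so it drives $s$ to $0$. There (1) pulls $u$ to the sketch, and the weaker term $b$ pulls $h$ to a consistent program. Running that program costs nothing, so $s$ returns to $1$. The sketch field is then free and contributes nothing to the RLCT. The concave term $\omega$ makes mixtures of these situations unstable.

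To cover randomised algorithms, give $\mathcal U$ a *seed* of $T$ random bits, drawn once, which $\mathsf A$ passes to the algorithms that it runs.

**Corollary 3.2.** *For a family of instances $(D_n,\ell,t)$ the following are equivalent, where "polynomial" means polynomial in $k,n,\ell,t$.*

1. *A randomised algorithm finds a consistent program in polynomial time with probability at least $1/2$.*
2. *For some polynomial $T$, the Metropolis chain of the seeded machine at $\beta=1$, started from the prior, reaches $\mathcal R$ within polynomially many steps with probability at least $1/2$.*

**Remark 3.3.** Exhaustive search makes every solvable sample $T$-tractable for some $T=2^{O(\ell)}\mathrm{poly}(k,n,t)$. With that budget, Theorem 3.1 applies to all solvable samples, with the same polynomial $d$ and $\Lambda$. The difficulty of the problem then appears only in the cost of evaluating the model.

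**Remark 3.4.** If $D_n$ is drawn independently from $q$, then with probability $1-\delta$ every consistent program has error at most $(\ell\log2+\log(1/\delta))/n$ (Blumer et al., 1987). Schapire (1990) showed that every polynomial-time PAC learnable class has a randomised polynomial-time algorithm producing consistent programs of length polynomial in $k$, the target size and $\log n$. Every such class is therefore learned by MCMC in the seeded language $\mathcal U$.

## 4. Languages with a Single Phase

In $\mathcal U$, different consistent programs give different components of the zero set, so there may be many phases. We now remove all critical points but one, at the price of a small probability of error.

Let $\chi(w)$ be the distance from $-\nabla K_n(w)$ to the outward normal cone of $W$ at $w$. In the interior this is $\|\nabla K_n(w)\|$. Call $w$ *critical* if $\chi(w)=0$.

**Theorem 4.1.** *Let $\mathsf L$ be a randomised algorithm that, given a sample of size $n$ and an input $x$, returns a label in time $T$. Let $0<\eta<1/2$. There are a language with $d\le\mathrm{poly}(n,k)$ and running time $\mathrm{poly}(n,k,T,1/\eta)$, and a number $B\le\mathrm{poly}(n,k,1/\eta)$, such that for every sample $D_n$:*

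*(a) The gradient and Hessian of $K_n$ have norm at most $B$, there is exactly one critical point, and*
$$K_n(w)-\min K_n\le B\,\chi(w)^2\qquad\text{for all }w\in W.$$

*(b) For every $\beta>0$ and smooth $f$, we have $\mathrm{Var}_{\pi_\beta}f\le B\int|\nabla f|^2d\pi_\beta$.*

*(c) If $K_n(w)\le\min K_n+1/B$, then $p(y|x,w)\ge1-\eta$ for every $(x,y)\in D_n$. The same holds for every $x$ outside the sample and $y$ with $\Pr[\mathsf L(D_n,x)=y]\ge3/4$.*

The construction and proof are in Appendix B.

The language takes a majority vote in which most of the weight lies with a memory able to fit any labels. For a fixed sketch field, the loss is convex in the memory. The memory compensates for whatever $\mathsf L$ predicts, so after minimising or integrating over it, the nonconvex dependence on the sketch field is too weak to compete with (1). Once the sketch is correct the memory is no longer needed, and a small penalty erases it.

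**Corollary 4.2.** *In this language, projected gradient descent with step size $1/B$ reaches a point as in (c) from every starting point in $O(B^2\log(Bd))$ steps. A draw from $\pi_\beta$ is such a point except with probability at most $(2B^2\sqrt d)^de^{-\beta n/2B}$. If $D_n$ is labelled according to $q$ and $\mathsf L(D_n,\cdot)$ has error $\varepsilon$ under $q$, then the model at such a point has error at most $4\varepsilon+\eta$, counting failure as an error.*

## 5. Free Energy and the Cost of Equilibrium

Theorem 3.1 gives a small free energy but makes no claim about mixing. Theorem 4.1 gives mixing but makes no claim about the free energy. We now show that compression and efficient sampling are incompatible in general, for arbitrary models and priors.

We use the class with which Blum (1994) separated PAC learning from mistake-bounded learning. It is built from the tree of Goldreich et al. (1986).

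Assume that there are one-way functions secure against polynomial-size circuits. Then there is a length-doubling pseudorandom generator $(G_0,G_1)$ secure against such circuits (Håstad et al., 1999). Given a key $\sigma\in\{0,1\}^\nu$, label a binary tree of depth $\nu$ by $\sigma_\emptyset=\sigma$ and $\sigma_{vj}=G_j(\sigma_v)$.

For a leaf $i$, let $x_i$ consist of $i$ and the labels of all right siblings of nodes on the path to $i$, padded to length $k=\nu+\nu^2$. Let $y_i\in\{\pm1\}$ be given by the first bit of $\sigma_i$. The target $f_\sigma$ equals $y_i$ at $x_i$ and $-1$ on all other strings. Write $q_\sigma$ for the uniform distribution on the pairs $(x_i,y_i)$, and $q_{\sigma,i}$ for its restriction to leaves to the right of $i$.

For any model and prior, the *predictive distribution* is
$$p^\beta(y|x,D)=\int p(y|x,w)\,d\pi_\beta(w).$$
We call it *$\delta$-samplable below $n$* if there are polynomial-size randomised circuits, with input $(D,x)$, satisfying the following. For all $\sigma$, $i$ and $j<n$, the largest difference over $(x,y)$ between their probability of outputting $y$ and $p^\beta(y|x,D)$ has expectation at most $\delta$ when $D$ consists of $j$ independent draws from $q_{\sigma,i}$.

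For a language with polynomial running time, an efficient sampler for the posterior gives such circuits: draw $w$ and execute it.

**Theorem 5.1.** *Assume one-way functions as above, and let $n\le\mathrm{poly}(\nu)$.*

*(a) A deterministic polynomial-time algorithm fits every sample labelled by any $f_\sigma$ with a polynomial-time program of length $O(k)$. Hence the class is efficiently PAC learnable, and $\mathcal U$ with a polynomial budget has $F_n=O(k\log(nk))$ at $\beta=1$.*

*(b) Fix $0\le\delta<1/2$. For any sequence of models, priors and $\beta>0$ whose predictive distribution is $\delta$-samplable below $n$,*
$$\mathbb E F_n\ge\min(\beta,1)\,n\left(\log\frac{2}{1+2\delta}-o(1)\right)\qquad(\nu\to\infty),$$
*where $\sigma$ is uniform and $D_n$ consists of independent draws from $q_\sigma$.*

Appendix C contains the proof. The point is that the free energy does not depend on the order of the examples, while the difficulty of predicting them does.

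At $\beta=1$, $\mathbb EF_n$ is the sum of the expected Bayes generalisation errors at sample sizes $0,\dots,n-1$. Thus a posterior that is samplable for every fixed $\delta>0$ does asymptotically no better than a coin in average log loss.

For $n=k^2$ the theorem shows that the posteriors of $\mathcal U$ on subsamples cannot all be sampled efficiently, although the Metropolis chain on the full sample quickly finds a solution. The same is true of every efficient language with sublinear free energy on this class.

## 6. Discussion

Siren minima are a property of the language. With a suitable universal language they disappear from every problem that is tractable within the budget, while exact solutions, a uniform prior and an RLCT equal to the program length plus one are retained. What cannot always be achieved, assuming one-way functions, is efficient equilibration of a posterior that compresses its data. Conclusions about which solution the posterior prefers therefore need not describe the solution that an efficient sampler returns.

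Our languages contain the algorithms they compete with, and the polynomials are large, so they give no faster method of synthesis. They depend on the sample size, and the statements about minima and sampling concern the empirical loss. We have not treated the staged pseudo-UTM of Clift et al. or naive propagation. It would be interesting to know whether a learned search subroutine can play the role of $\mathsf A$ in a practical system.

## References

Abbe, E. and Sandon, C. On the universality of deep learning. *NeurIPS*, 2020.

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190, 2021.

Blum, A. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.* 23, 1994.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Occam's razor. *Inform. Process. Lett.* 24, 1987.

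Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

Clift, J., Murfet, D., and Wallbridge, J. Geometry of program synthesis. arXiv:2103.16080, 2021.

Eppstein, D. and Goodrich, M. Straggler identification in round-trip data streams via Newton's identities and invertible Bloom filters. *IEEE Trans. Knowl. Data Eng.* 23, 2011.

Feldman, V. Evolvability from learning algorithms. *STOC*, 2008.

Ferone, V., Nitsch, C., and Trombetti, C. A remark on optimal weighted Poincaré inequalities for convex domains. *Rend. Lincei Mat. Appl.* 23, 2012.

Gaunt, A. et al. TerpreT: a probabilistic programming language for program induction. arXiv:1608.04428, 2016.

Goldreich, O., Goldwasser, S., and Micali, S. How to construct random functions. *J. ACM* 33, 1986.

Håstad, J., Impagliazzo, R., Levin, L., and Luby, M. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28, 1999.

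Holley, R. and Stroock, D. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.

Levin, L. Universal sequential search problems. *Probl. Inf. Transm.* 9, 1973.

Liu, C., Zhu, L., and Belkin, M. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.* 59, 2022.

Murfet, D. and Troiani, W. Programs as singularities. arXiv:2504.08075, 2025.

Nguyen, Q., Mukkamala, M., and Hein, M. On the loss landscape of a class of deep neural networks with no bad local valleys. *ICLR*, 2019.

Otto, F. and Reznikoff, M. A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.* 243, 2007.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

Schapire, R. The strength of weak learnability. *Machine Learning* 5, 1990.

Snikkers, B., Salazar, R., Murfet, D., and Troiani, W. Interpretability for Turing machines. arXiv:2609.04661, 2026.

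Venturi, L., Bandeira, A., and Bruna, J. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR* 20, 2019.

Watanabe, S. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

## A. The Universal Language: Proofs

Let $E(h)$, $\bar a(u)$ and $\Phi(w)$ be the averages of $e$, $a$ and $C$ over the examples. Then
$$\Phi=\tfrac12sE(h)+(1-s)G(h,u)+\kappa\omega,\qquad G=\gamma_0+\gamma_1\bar a+\gamma_2b\in[\gamma_0,3\gamma_0].$$
The function $E$ is multilinear with values in $[0,1]$, and $b$ is affine in each $h_j$. By (4), $K_n/\Lambda$ is the average of
$$-\tau^{-1}\log(1-\tau C)-\Lambda^{-1}\log P.\tag{5}$$

We first bound the derivatives of the two terms. Lemma 2.1 gives $|\partial_{u_j}b|\le\ell r$, so by (2) every first partial derivative of $C$ is at most $1$ in absolute value. Each first partial derivative of the first term of (5) is therefore within $2\tau$ of that of $C$.

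Let $v$ be one of $s,h_1,\dots,h_\ell$. Since $\partial_v^2C=-2\kappa$, the second derivative in $v$ of the first term is at most $-2\kappa+4\tau$.

The factor $P$ does not depend on $u$, and is affine and nonnegative in $v\in[0,1]$. If it is positive somewhere on such a line, it is positive in the interior of the line. Wherever it is positive,
$$-\frac1v\le\partial_v(-\log P)\le\frac1{1-v},\qquad\partial_v^2(-\log P)\le\frac1{\min(v,1-v)^2}.\tag{6}$$

For a program $c$, put $v_0=1-s$ and $v_j=|h_j-c_j|$, and let $\mathcal N_c$ be the set where $v_0,\dots,v_\ell\le\tau$. Let $\mathcal N\subseteq\mathcal R$ be the union of the $\mathcal N_c$ over consistent $c$.

**Lemma A.1.** *Let $D_n$ be $T$-tractable, $w\notin\mathcal N$ and $K_n(w)<\infty$. There is a segment in $W$ of length $\tau/2$, starting at $w$ and parallel to an axis, along which $K_n$ strictly decreases. On its second half, $K_n\le K_n(w)-\Lambda\kappa\tau^2/32$.*

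*Proof.* Suppose first that some $v\in\{s,h_1,\dots,h_\ell\}$ lies in $[\tau,1-\tau]$. On $[\tau/2,1-\tau/2]$ we have
$$\partial_v^2K_n/\Lambda\le-2\kappa+4\tau+\frac4{\tau^2\Lambda}\le-\kappa .$$
Move $v$ in a direction in which the derivative at $w$ is nonpositive. After a distance $x$ the loss has fallen by at least $\Lambda\kappa x^2/2$, as required.

Otherwise every coordinate of $(s,h)$ is within $\tau$ of a vertex $(s^\circ,c)$, and $|E(h)-E(c)|\le\ell\tau$. We exhibit a segment of length $\tau/2$ along which $\Phi$ decreases at rate at least $2\kappa$.

*Case 1: $s^\circ=1$.* As $w\notin\mathcal N$, the program $c$ is inconsistent, so $E(c)\ge1/n$. Decrease $s$. Along the segment,
$$\partial_s\Phi=\tfrac12E-G+\kappa(1-2s)\ge\frac1{2n}-\frac{\ell\tau}2-3\gamma_0-\kappa\ge2\kappa .$$

*Case 2: $s^\circ=0$ and $c$ is consistent.* Increase $s$. Here $\partial_s\Phi\le\ell\tau/2-\gamma_0+\kappa\le-2\kappa$.

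*Case 3: $s^\circ=0$ and $|u_j-\bar u_j|>1/4n$ for some $j$.* Move $u_j$ towards $\bar u_j$. Their distance stays at least $1/8n$. By (1) and (2), the directional derivative of $\Phi$ is at most
$$(1-s)\Big(-\frac{\gamma_1}{4n}+\gamma_2\ell r\Big)\le-\frac{\gamma_1}{16n}\le-2\kappa .$$

*Case 4: $s^\circ=0$, $c$ is inconsistent and $\|u-\bar u\|_\infty\le1/4n$.* The program $c^*=\mathsf A(D_n)$ is consistent, so $c_j\ne c^*_j$ for some $j$. By Lemma 2.2, $\mathsf A(\mathrm{Dec}(u))=c^*$ with probability at least $7/8$. Moving $h_j$ towards $c_j^*$ therefore decreases $b$ at rate at least $3/4$. The directional derivative of $\Phi$ is at most
$$\tfrac12\tau-\tfrac34(1-\tau)\gamma_2+\kappa\le-2\kappa .$$

These cases are exhaustive. In Case 3 the factor $P$ is constant. In the others the moving coordinate moves away from its nearest endpoint, so by (6) $-\log P$ increases at rate at most $2$. Hence $K_n/\Lambda$ decreases at rate at least $2\kappa-2\tau-2/\Lambda\ge\kappa$. On the second half of the segment the decrease in $K_n$ is at least $\Lambda\kappa\tau/4$, which suffices. ∎

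**Lemma A.2.** *Let $K$ be the loss of any problem $q$, and let $c$ be correct on its support. For each $u$ there are $\sigma_0,\dots,\sigma_\ell\in[\kappa,1]$ such that, on $\mathcal N_c$ with this value of $u$,*
$$\tfrac12\Lambda\sigma_j\le\partial_{v_j}K\le2\Lambda\sigma_j,\qquad\tfrac12\Lambda\sum_j\sigma_jv_j\le K\le2\Lambda\sum_j\sigma_jv_j .$$

*Proof.* Take all averages with respect to $q$. Put $\sigma_0=G(c,u)+\kappa$ and $\sigma_j=\frac12E(c^{(j)})+\kappa$, where $c^{(j)}$ is $c$ with bit $j$ flipped. We have
$$\begin{aligned}
\partial_{v_0}\Phi&=G(h,u)-\tfrac12E(h)+\kappa(1-2v_0),\\
\partial_{v_j}\Phi&=\tfrac12s\,\partial_{v_j}E+v_0\gamma_2\,\partial_{v_j}b+\kappa(1-2v_j)\qquad(j\ge1).
\end{aligned}$$
Since $E(c)=0$, multilinearity gives $E(h)\le\ell\tau$ and $|\partial_{v_j}E-E(c^{(j)})|\le2\ell\tau$. Also $|\partial_{v_j}b|\le1$. It follows that $|\partial_{v_j}\Phi-\sigma_j|\le3\ell\tau$ for $0\le j\le\ell$.

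On $\mathcal N_c$ we have $P\ge1/2$ and $|\partial_{v_j}P|\le1$. Thus
$$|\partial_{v_j}K/\Lambda-\sigma_j|\le3\ell\tau+2\tau+2/\Lambda\le\kappa/2 .$$
This proves the first assertion. Integrating from $v=0$, where $K=0$, proves the second. ∎

**Lemma A.3.** *Let $H:W\to[0,\infty]$ be measurable, $L\ge1$ and $\Delta=\log(4dL)$. Suppose that for each $w\notin\mathcal S$ with $H(w)<\infty$ there is an interval $I$ of length at least $1/L$, on an axis-parallel line through $w$, such that $H\le H(w)-\Delta$ on $I$ and $H\le H(w)$ between $w$ and $I$. Then every Lipschitz $f$ vanishing on $\mathcal S$ satisfies*
$$\int f^2e^{-H}\le4\int|\nabla f|^2e^{-H}.$$

*Proof.* For such a $w$, average the inequality $f(w)^2\le2(f(w)-f(w'))^2+2f(w')^2$ over $w'\in I$. Apply Cauchy–Schwarz along the segment from $w$ to $w'$, which has length at most one. Writing $l_j(w)$ for the line in $W$ through $w$ in direction $j$, we obtain
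$$f(w)^2e^{-H(w)}\le\sum_{j=1}^d\int_{l_j(w)}\big(2|\partial_jf|^2+2Le^{-\Delta}f^2\big)e^{-H}.$$
At all other $w$ the left side vanishes. Integrating over $W$ gives
$$\int f^2e^{-H}\le2\int|\nabla f|^2e^{-H}+\tfrac12\int f^2e^{-H}.\qquad∎$$

**Proof of Theorem 3.1.**

(a) By (4), $K(w)=0$ exactly when $P=1$ and $C=0$ on the support of $q$. As $C\ge(1-s)\gamma_0+\kappa\omega$, this forces $s=1$ and $h=c$ for a program $c$. The remaining conditions say that $c$ is correct.

By Lemma A.2, $K$ is comparable to $v_0+\dots+v_\ell$ on each corresponding $\mathcal N_c$, uniformly in $u$. Outside these sets it is bounded away from zero, by compactness. Hence $\int K^{-z}<\infty$ for positive $z$ exactly when $z<\ell+1$.

(b) A point of infinite loss is not a local minimum, since $K_n$ is finite wherever $s<1$. Lemma A.1 excludes the other points outside $\mathcal N$. Lemma A.2 excludes the points of $\mathcal N$ with some $v_j>0$.

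(c) If $s\le1/2$ then $K_n\le2\Lambda+\log4$, by (4). So from any state with $K_n>2\Lambda+2$, the chain moves into $\{K_n\le2\Lambda+2\}$ with probability at least $1/2d$. Reaching that set takes at most $2d$ steps in expectation.

Now put $H=\beta nK_n$ and consider one step from $w\notin\mathcal N$ with $H(w)<\infty$. Uphill moves contribute at most $\sup_{x>0}xe^{-x}<1$ to the expected change in $H$. With probability $\tau/4d$ the proposal lies in the second half of the segment of Lemma A.1, and is then accepted. The expected change is therefore at most
$$1-\frac{\tau}{4d}\cdot\frac{\beta n\Lambda\kappa\tau^2}{32}\le1-2\beta n\le-\beta n .$$
Since $H\ge0$, optional stopping bounds the expected time to reach $\mathcal N$ from $w$ by $K_n(w)$. The total is at most $2d+2\Lambda+2\le3\Lambda$.

(d) We apply Lemma A.3 with $H=\beta nK_n$ and $L=n\Lambda$, so that $\Delta=\log(4dn\Lambda)$.

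For $w\notin\mathcal N$, take $I$ to be the second half of the segment of Lemma A.1. Its length is $\tau/4\ge1/L$. The decrease in $H$ is at least $n\Lambda\kappa\tau^2/32\ge8nd/\tau$. This exceeds $\Delta$, because $\Lambda\le512d/\tau^4$ gives $\Delta\le8+4\log(nd/\tau)$.

For $w\in\mathcal N\setminus\mathcal S$ we have $nK_n(w)>8(\ell+1)\Delta$. By Lemma A.2 there is a $j$ with $n\Lambda\sigma_jv_j>4\Delta$. Decrease this coordinate into $I=[0,v_j/2]$. The loss decreases monotonically, and $H$ falls by at least $n\Lambda\sigma_jv_j/4>\Delta$. Finally $|I|>2\Delta/(n\Lambda)\ge1/L$.

(e) Fix a consistent $c$. The box where all $v_j\le1/(\beta n\Lambda)$ lies in $\mathcal N_c$ and has volume $(\beta n\Lambda)^{-(\ell+1)}$. On it $\beta nK_n\le2(\ell+1)$, by Lemma A.2. ∎

**Proof of Corollary 3.2.** Assume the first condition. Consistency can be checked, so repetition raises the success probability to $3/4$. For a large enough polynomial $T$, the subroutine $\mathsf A$ then succeeds for three quarters of the seeds. Success of $\mathsf A$ is the only use made of tractability above. By Theorem 3.1(c) and Markov's inequality, the chain reaches $\mathcal R$ within $9\Lambda$ steps with probability at least $\frac34\cdot\frac23=\frac12$.

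Conversely, we simulate $N$ steps of the chain. Except with probability $(N+1)\delta$, every value drawn for $s$ is at most $1-\delta$, so that $P\ge\delta/2$. In this region $nK_n$ is Lipschitz, with constant polynomial in the parameters and $1/\delta$, both in $w$ and in the quantities $e$ and $b$. These quantities can be estimated by repeated execution.

Hence $nK_n(w)$ can be estimated to within $\delta$, with failure probability $\delta$, in polynomial time from polynomially many digits of $w$. The simulated and exact chains can then be coupled to make the same decisions except with probability $O(N\delta)$. Take $\delta$ to be a small multiple of $1/N$, round $h$ at each step, and check consistency. A constant number of repetitions gives the first condition. ∎

## B. The Single-Phase Language: Proofs

We use three standard facts.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
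- If $V$ is convex on a convex body, the measure proportional to $e^{-V}$ has Poincaré constant at most $\mathrm{diam}^2/\pi^2$ (Ferone et al., 2012). The constant is at most $1/\alpha$ if $V$ is $\alpha$-strongly convex (Brascamp & Lieb, 1976).
- Adding to $V$ a function of oscillation $c$ multiplies the Poincaré constant by at most $e^c$ (Holley & Stroock, 1987).

**Construction.** Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge2nk$, and put $M=|\mathbb F|^2$. The description tape holds a sketch field $u\in[0,1]^m$ and $M$ memory squares indexed by $\mathbb F^2$. We write the means of the memory squares as $\frac12+\theta$, with $\theta\in\Theta=[-\frac12,\frac12]^M$.

Let $P_x$ be the polynomial over $\mathbb F$ whose coefficients are the bits of $x$, and set
$$\Psi_x\theta=\frac1{|\mathbb F|}\sum_{\xi\in\mathbb F}\theta_{\xi,P_x(\xi)} .$$
Let $X$ be the set of distinct inputs in the sample. Two of these polynomials agree at fewer than $k$ points. So at least half of the squares used by an input $x\in X$ are used by no other member of $X$. Using only those squares, we see that
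$$\text{for each }z\in\mathbb R^X\text{ there is }\zeta\text{ with }\Psi_x\zeta=z_x\ (x\in X)\text{ and }\|\zeta\|_\infty\le2\|z\|_\infty.\tag{7}$$

Let $\alpha$ and $\gamma$ be the largest powers of $1/2$ with
$$\alpha(m+M)\le\min\Big(\frac\eta2,\frac1{16n}\Big),\qquad\gamma\le\frac1{512Mm^2r^2}.$$
A *vote* on input $x$ is produced as follows.

- With probability $1/2$, read the memory square $(\xi,P_x(\xi))$ for uniform $\xi$, and vote $+1$ or $-1$ according to the bit read.
- With probability $\gamma$, compute $D'=\mathrm{Dec}(u)$. Vote for the label of $x$ in $D'$ if it has one, and for $\mathsf L(D',x)$ otherwise. Call the mean of this vote $g_x(u)$.
- Otherwise vote at random.

A vote has mean $\Psi_x\theta+\gamma g_x(u)\in[-\frac34,\frac34]$. Lemma 2.1 gives $\|\nabla^2g_x\|\le4mr^2$.

For odd $N$, let $J(\mu)$ be the probability that $N$ independent votes of mean $\mu$ have majority $+1$, and put $\mathcal L=-\log J$. Since $J'$ is proportional to $(1-\mu^2)^{(N-1)/2}$, Prékopa's theorem shows that $\mathcal L$ is convex. It is also nonnegative and decreasing. Take the least odd $N$ with
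$$\mathcal L(\gamma/8)\le\alpha\gamma^2/128.\tag{8}$$
By Hoeffding's inequality, $N\le\mathrm{poly}(n,k,1/\eta)$.

The machine proposes the majority $y$ of $N$ votes and then runs two independent tests. The first fails with probability $\alpha a(u;x,y)$. The second fails with probability $\alpha\sum_j(\frac12+2\theta_j^2)$; here $\frac12+2\theta_j^2$ is the probability that two reads of memory square $j$ agree. If neither fails, the output is $y$. Therefore
$$K_n(u,\theta)=Q_1(u)+\Gamma(\gamma g(u),\theta),$$
where $g=(g_x)_{x\in X}$ and
$$\begin{aligned}
Q_1(u)&=-\frac1n\sum_i\log\big(1-\alpha a(u;x_i,y_i)\big),\\
Q_2(\theta)&=-\log\Big(1-\alpha\sum_j(\tfrac12+2\theta_j^2)\Big),\\
\Gamma(z,\theta)&=\frac1n\sum_i\mathcal L\big(y_i(\Psi_{x_i}\theta+z_{x_i})\big)+Q_2(\theta).
\end{aligned}$$
Both $Q_1$ and $Q_2$ are $2\alpha$-strongly convex, and $0\le Q_2(\theta)-Q_2(0)\le\alpha M$. The function $\Gamma$ is jointly convex for $\|z\|_\infty\le1/32$ and $\theta\in\Theta$.

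The polynomial $J$ is a nonnegative combination of terms $(1+\mu)^i(1-\mu)^{N-i}$. Hence $|\mathcal L'|\le4N$ and $\mathcal L''\le32N^2$ on $[-\frac34,\frac34]$. With Lemma 2.1, this bounds the gradient and Hessian of $K_n$ by some $B_0\le\mathrm{poly}(n,k,1/\eta)$.

**Eliminating the memory.** Define
$$\Gamma_\beta(z)=-\frac1{\beta n}\log\int_\Theta e^{-\beta n\Gamma(z,\theta)}d\theta,\qquad\Gamma_\infty(z)=\min_{\theta\in\Theta}\Gamma(z,\theta),$$
and put $V_\beta(u)=Q_1(u)+\Gamma_\beta(\gamma g(u))$.

**Lemma B.1.** *For $0<\beta\le\infty$, the function $V_\beta(u)+\|u\|^2/(2m\beta n)$ is $\alpha$-strongly convex.*

*Proof.* Each $\Gamma_\beta$ is convex, by Prékopa's theorem or by partial minimisation. We bound its oscillation on the cube $\|z\|_\infty\le1/32$.

Let $z,z'$ lie in this cube, and let $y_x$ be the label of $x\in X$. By (7) there is a $\zeta$ with $\|\zeta\|_\infty\le1/4$ and
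$$\Psi_x\zeta=\tfrac12(z_x+y_x/16)-z'_x\qquad(x\in X).$$
The map $\theta\mapsto\theta'=\theta/2+\zeta$ sends $\Theta$ into itself with Jacobian $2^{-M}$, and
$$y_x(\Psi_x\theta'+z_x')=\tfrac12\,y_x(\Psi_x\theta+z_x)+\tfrac12\cdot\tfrac1{16}.$$
Now $\mathcal L$ is convex and nonnegative, and $\mathcal L(1/16)\le\alpha M$ by (8). Together with the bound on $Q_2$, this gives $\Gamma(z',\theta')\le\Gamma(z,\theta)+2\alpha M$. The oscillation of $\Gamma_\beta$ is thus at most
$$O=2\alpha M+\frac{M\log2}{\beta n}.$$

Let $v$ be a subgradient of $\Gamma_\beta$ at a point with $\|z\|_\infty\le1/64$. Moving from that point by $\mathrm{sign}(v)/64$ shows that $\|v\|_1\le64\,O$. Apply this at $z=\gamma g(u_0)$. Convexity and Taylor's theorem give
$$\begin{aligned}
\Gamma_\beta(\gamma g(u))&\ge\Gamma_\beta(\gamma g(u_0))+\gamma\langle v,g(u)-g(u_0)\rangle\\
&\ge\Gamma_\beta(\gamma g(u_0))+\gamma\langle v,Dg(u_0)(u-u_0)\rangle-\tfrac12\big(256\,O\gamma mr^2\big)\|u-u_0\|^2 .
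\end{aligned}$$
By the choice of $\gamma$,
$$256\,O\gamma mr^2\le\frac{O}{2Mm}\le\alpha+\frac1{m\beta n}.$$
The lower bound holds at every $u_0$. Adding the $2\alpha$-strongly convex function $Q_1$ proves the lemma. ∎

**Proof of Theorem 4.1.**

(a) The function $V_\infty$ is strongly convex by Lemma B.1, and so is each $K_n(u,\cdot)$. Hence $K_n$ has a unique minimiser.

Let $\theta^*(u)$ minimise $K_n(u,\cdot)$, and let $w=(u,\theta)$. The normal cone of $W$ is the product of those of its two factors, so strong convexity in $\theta$ gives
$$\|\theta-\theta^*(u)\|\le\frac{\chi(w)}\alpha,\qquad K_n(w)-V_\infty(u)\le\frac{\chi(w)^2}{2\alpha}.$$
By the envelope theorem, $\nabla V_\infty(u)=\nabla_uK_n(u,\theta^*(u))$. The distance from $-\nabla V_\infty(u)$ to the normal cone at $u$ is therefore at most $(1+B_0/\alpha)\chi(w)$. Strong convexity of $V_\infty$ now yields
$$K_n(w)-\min K_n\le\frac{1+(1+B_0/\alpha)^2}{2\alpha}\,\chi(w)^2 .$$
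In particular, the minimiser is the only critical point.

(b) We use a two-scale argument of the kind in Otto & Reznikoff (2007). The marginal $\bar\pi$ of $u$ has density proportional to $e^{-\beta nV_\beta}$. By Lemma B.1, its potential differs from a convex function by $\|u\|^2/2m\in[0,\frac12]$. So its Poincaré constant is at most $d$. The conditional law $\pi_u$ of $\theta$ has Poincaré constant at most $\min(d,1/(\alpha\beta n))$.

Put $\bar f(u)=\int f\,d\pi_u$. Then
$$\nabla\bar f=\int\nabla_uf\,d\pi_u-\beta n\,\mathrm{Cov}_{\pi_u}(f,\nabla_uK_n).$$
The component of $\nabla_uK_n$ along any unit vector is $B_0$-Lipschitz in $\theta$. Cauchy–Schwarz and the Poincaré inequality for $\pi_u$ bound the norm of the last term by $(B_0/\alpha)(\int|\nabla_\theta f|^2d\pi_u)^{1/2}$. Consequently
$$\mathrm{Var}_{\pi_\beta}f=\int\mathrm{Var}_{\pi_u}f\,d\bar\pi+\mathrm{Var}_{\bar\pi}\bar f\le d\big(1+(1+B_0/\alpha)^2\big)\int|\nabla f|^2d\pi_\beta .$$

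(c) Let $u^\circ$ minimise $Q_1$. Its optimality condition expresses $u^\circ$ as a weighted average of the $\psi(x_i,y_i)$, with weights $(1-\alpha a(u^\circ;x_i,y_i))^{-1}\in[1,1+2\alpha m]$. Hence $\|u^\circ-\bar u\|_\infty\le2\alpha m\le1/8n$.

Lemma 2.2 now gives $y_ig_{x_i}(u^\circ)\ge3/4$, so
$$\min K_n\le K_n(u^\circ,0)\le Q_1(u^\circ)+Q_2(0)+\mathcal L(3\gamma/4).$$
On the other hand, for every $w=(u,\theta)$,
$$K_n(w)\ge Q_1(u^\circ)+Q_2(0)+\alpha\|u-u^\circ\|^2+\alpha\|\theta\|^2 .$$
If $K_n(w)\le\min K_n+\alpha\gamma^2/128$, these bounds and (8) show that $\|u-u^\circ\|$ and $\|\theta\|$ are at most $\gamma/8$. In particular $\|u-\bar u\|_\infty\le1/4n$.

For $(x,y)$ as in the statement we then have $yg_x(u)\ge2\cdot\frac78\cdot\frac34-1>\frac14$. Thus $y(\Psi_x\theta+\gamma g_x(u))\ge\gamma/8$, and
$$p(y|x,w)\ge J(\gamma/8)(1-\alpha m)(1-\alpha M)\ge1-\eta .$$
Take $B$ to be the largest of $B_0$, $128/(\alpha\gamma^2)$ and the constants found in (a) and (b). ∎

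**Proof of Corollary 4.2.** A projected gradient step $w\mapsto w^+$ satisfies
$$K_n(w)-K_n(w^+)\ge\tfrac B2\|w-w^+\|^2,\qquad\chi(w^+)\le2B\|w-w^+\|.$$
By Theorem 4.1(a), $K_n(w^+)-\min K_n\le8B^2\big(K_n(w)-K_n(w^+)\big)$. The initial excess loss is at most $B\sqrt d$, which gives the number of steps.

The set $\{K_n\le\min K_n+1/2B\}$ contains a copy of $W$ scaled about the minimiser by $1/(2B^2\sqrt d)$. Comparing its posterior mass with that of $\{K_n>\min K_n+1/B\}$ gives the second claim.

By Markov's inequality, the inputs on which $\mathsf L$ is correct with probability below $3/4$ have mass at most $4\varepsilon$. Theorem 4.1(c) gives the last claim. ∎

## C. Free Energy and Sampling: Proofs

The examples of Section 5 have two properties.

First, $x_i$ determines $(x_{i'},y_{i'})$ in polynomial time for every $i'>i$, since the leaf $i'$ lies below one of the nodes recorded in $x_i$.

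Second, for uniform $\sigma$ and any $i$, no polynomial-size circuit predicts $y_i$ from $x_i$ with probability greater than $\frac12$ plus a negligible function of $\nu$. To see this, descend the path to $i$, replacing at each level the two children of the current node by independent uniform strings. Each of the $\nu$ replacements is undetectable, by the security of the generator. After the last one, $y_i$ is uniform and independent of $x_i$.

**Proof of Theorem 5.1.**

(a) If the sample has no positive example, return the constant $-1$. Otherwise store the positive example $x_i$ of least index. Return the program that accepts $x_i$, accepts each $x_{i'}$ with $i'>i$ and $y_{i'}=+1$, and rejects everything else. It is consistent and has length $O(k)$. Remark 3.4 and Theorem 3.1(e) give the remaining assertions.

(b) We may assume that the normalising constant of the posterior is positive for every possible sample, since otherwise $\mathbb EF_n=\infty$. The $n$ sampled leaves are distinct except with negligible probability. As $F_n\ge0$, it suffices to prove the bound conditional on this event.

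Order the leaves as $i_1>\dots>i_n$. Let $\pi^{(j)}$ be the posterior given the first $j$ examples in this order, and put
$$P_j=\int p(y_{i_{j+1}}|x_{i_{j+1}},w)\,d\pi^{(j)}(w).$$
Reordering does not change $F_n$. Telescoping the normalising constants gives
$$F_n=-\sum_{j=0}^{n-1}\log\int p(y_{i_{j+1}}|x_{i_{j+1}},w)^\beta\,d\pi^{(j)}(w)\ge-\min(\beta,1)\sum_{j=0}^{n-1}\log P_j.\tag{9}$$
The inequality uses Jensen's inequality when $\beta\le1$, and $p^\beta\le p$ when $\beta\ge1$.

Fix $j$ and condition on $i_{j+1}=i$. The key is still uniform, and $\{i_1,\dots,i_j\}$ is a uniform $j$-element set of leaves to the right of $i$. Except with negligible probability over $i$, there are at least $2^{\nu/2}$ such leaves. In that case the first $j$ examples, as a multiset, are within total variation distance $n^22^{-\nu/2}$ of $j$ independent draws from $q_{\sigma,i}$.

By the first property, a circuit given only $x_i$ can generate such draws up to negligible error. It can then run the assumed sampler on them with test input $x_i$. It outputs $y_i$ with probability at least $\mathbb E[P_j\mid i_{j+1}=i]-\delta-o(1)$. By the second property,
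$$\mathbb EP_j\le\tfrac12+\delta+o(1),$$
uniformly in $j$. Taking expectations in (9) and applying Jensen's inequality to $-\log$ completes the proof. ∎
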